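# The Price of Sparse Deviations: Tight Measurement Bounds for Compressed Sensing with Black-Box Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhar, Grover and Ermon showed that about $k+l$ linear measurements determine a signal that deviates in $l$ coordinates from the output of a generative model with $k$ latent variables. Their theorem concerns an ideal decoder, which differs from the $\ell_1$ program they run. We determine what can be achieved by solving optimization problems over the generator. Consider algorithms that make $Q\ge n^3$ calls to exact routines for minimizing any convex loss over the range of the generator, or for sampling its posterior under any log-concave likelihood. For worst-case Lipschitz generators and finite-precision measurements in $\mathbb R^n$, the optimal number of measurements is, up to logarithmic factors,
$$\min\Big\{n,\ k+l+l\cdot\min\big\{R^2,\ k/\log Q\big\}\Big\},$$
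where $R\in[4,n^2]$ bounds the ratio of the deviation's norm to the target error. For large deviations and polynomially many calls, the costs of the two priors therefore multiply. The $\ell_1$ program attains the bound for small $R$. For large $R$ it is attained by a new algorithm, Mask-Gen, which needs only inpainting calls and no incoherence assumption. The product also holds outside the black-box model. Assuming that learning parity with noise over large fields is hard, for $l=O(k)$ we construct constant-depth ReLU generators with exact polynomial-time inpainting for which polynomial-time recovery needs nearly $kl$ measurements.

## 1 Introduction

Compressed sensing reduces the cost of acquiring a signal $x\in\mathbb R^n$ by recording only $m\ll n$ linear measurements and relying on prior knowledge for the rest. If $x$ is $l$-sparse, about $l$ measurements and a convex program suffice (Candès et al., 2006; Donoho, 2006). If $x$ lies in the range of a generative model $G$ with $k$ latent variables, about $k$ measurements and one least-squares fit over the latent variables suffice (Bora et al., 2017).

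Real signals rarely lie in the range of a pretrained generator. Dhar et al. (2018) therefore proposed the Sparse-Gen model $x=G(z)+\nu$, with $\nu$ an $l$-sparse vector. They proved that some decoder recovers these signals from about $k+l$ measurements. In practice they minimize $\|\nu\|_1$ jointly over $z$ and $\nu$.

This leaves a basic question open. Fitting a generator is NP-hard in general (Lei et al., 2019), so one usually assumes a routine that does it. *Given such a routine, how many measurements do sparse deviations cost?* Hegde (2018) gave an algorithm under the assumption that the range of $G$ is incoherent with sparse vectors. The theorem of Dhar et al. needs no such assumption, and the assumption fails whenever the generator can change a few pixels while leaving the rest nearly fixed.

We answer the question up to logarithmic factors.

1. **An algorithm for every Lipschitz generator (Theorem 1).** Mask-Gen achieves the full recovery guarantee of Dhar et al. from $\tilde O(kl)$ Gaussian measurements and $\tilde O(l)$ inpainting calls. With $2^t$ times as many calls it needs $t$ times fewer measurements, for $t\le\min\{k,l\}$.

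2. **The optimal black-box rate (Theorem 2).** On worst-case generators, nothing beats the better of Mask-Gen and the $\ell_1$ program. This lower bound is unconditional. It allows adaptive finite-precision measurements, gradients, exact minimization of arbitrary convex losses, and exact posterior sampling under log-concave likelihoods.

3. **The product bound for explicit networks (Theorem 3).** Under a cryptographic assumption, and for $l=O(k)$, the product cannot be improved by a polynomial factor in polynomial time. This holds even when the algorithm sees the weights and inpainting is easy.

For example, take $k=l=\sqrt n$ and large deviations. The ideal decoder needs $\tilde O(\sqrt n)$ measurements, and so does each prior separately. Every black-box method with polynomially many calls needs $\tilde\Omega(n)$ on some generator.

## 2 Preliminaries

We observe $y=Ax+\epsilon$ with $A\in\mathbb R^{m\times n}$. A *Gaussian* matrix has independent $\mathcal N(0,1/m)$ entries. Unmarked norms are Euclidean, and $C,c>0$ denote absolute constants. We assume $1\le k,l\le n$ and that $n$ exceeds an absolute constant.

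**Sparsity.** Let $S_l$ be the set of $l$-sparse vectors. For $T\subseteq[n]$, the vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. The operator $H_s$ keeps the $s$ entries of largest magnitude, and $\operatorname{tail}_s(v)=\|v-H_s(v)\|$.

**Generative models.** A generator is an $L$-Lipschitz map $G:B^k(r)\to\mathbb R^n$ on the closed ball of radius $r$. Its range is $S_G$. For an accuracy parameter $\delta>0$, put
$$K=k\log\big(n(1+Lr/\delta)\big).$$

**Sparse deviations.** Let $S_{l,G}=S_G+S_l$, and let $\sigma_{l,G}(x)$ be the $\ell_1$ distance from $x$ to $S_{l,G}$. For Gaussian $A$ with $m=O(K+l\log n)$, Dhar et al. show that with high probability some decoder $\Delta$ satisfies
$$\|x-\Delta(Ax+\epsilon)\|\le C\big(l^{-1/2}\sigma_{l,G}(x)+\epsilon_{\max}+\delta\big)\quad\text{for all }x\text{ and all }\|\epsilon\|\le\epsilon_{\max}.\tag{1}$$

### 2.1 Recovery algorithms

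**The Sparse-Gen program.** In constrained form, the program of Dhar et al. is
$$\min_{z,\nu}\|\nu\|_1\quad\text{subject to}\quad\|A(G(z)+\nu)-y\|\le\delta.\tag{2}$$
After eliminating $\nu$, it minimizes a convex function of $G(z)$. The following model allows every such problem to be solved exactly.

**Definition 1.** A *call* to $G$ is one of the following.

- *Evaluation.* Given $z$, return $G(z)$, and the Jacobian at $z$ if it exists.
- *Minimization.* Given a lower semicontinuous convex $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$, return a global minimizer $z$ of $f\circ G$, together with $G(z)$.
- *Sampling.* Given a convex $f:\mathbb R^n\to\mathbb R$, return $z$ with density proportional to $e^{-f(G(z))}$ on $B^k(r)$, together with $G(z)$.

An *inpainting call* is a minimization call with $f(v)=\|(v-u)_T\|^2$.

The model includes gradient descent on $z$, the method of Bora et al., projected gradient descent (Shah and Hegde, 2018), and program (2) with any adaptive reweighting. It also includes posterior sampling (Jalal et al., 2021) for a uniform latent prior.

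**Finite precision.** One exact real measurement can encode any discrete signal, so lower bounds need some requirement of stability. We use a mild one. Let $a_1,\dots,a_m$ be the measurement vectors, linearly independent without loss of generality. Let $b_1,\dots,b_m$ be their Gram–Schmidt vectors, scaled by powers of two to have norms in $[1,2)$. Obtain $x'$ from $x$ by rounding its coefficient along each $b_i$ to the nearest multiple of $n^{-2}$. The $i$-th *rounded measurement* is $\langle a_i,x'\rangle$. It depends only on $x$ and $a_1,\dots,a_i$, and $\|x-x'\|_1\le1/n$.

**Definition 2.** A *scheme* is a randomized algorithm that takes $m\ge1$ rounded measurements, possibly adaptively, and outputs $\hat x$. It is *$(l,R)$-accurate* on a class of generators if $\Pr[\|\hat x-x\|\le1]\ge2/3$ whenever $G$ is in the class and
$$x=G(z)+\nu,\qquad\|\nu\|_0\le l,\qquad\|\nu\|\le R.$$
A *black-box* scheme accesses $G$ only through calls, and must be accurate however ties between minimizers are broken. Its other computation is unrestricted.

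A decoder satisfying (1), with $\delta$ a small constant, is $(l,R)$-accurate for every $R$.

## 3 The Mask-Gen framework

Program (2) does not inherit guarantee (1), even when $k=l=1$. Let $x=\mathbf 1/\sqrt n$ and $G(z)=z(x+20\sqrt n\,e_1)$ for $|z|\le1$, so that $x\in S_{1,G}$. Consider (2) with $y=Ax$ and $m\le n/2$. The pair $(z,\nu)=(0,x)$ is feasible, so some minimizer has an $m$-sparse $\nu$ with $\|\nu\|_1\le\sqrt n$. If $|z|>1/10$, the first coordinate of $G(z)+\nu$ has magnitude at least $\sqrt n$. Otherwise, at least $n-m-1$ coordinates are each wrong by at least $0.9/\sqrt n$. In both cases the error exceeds $1/2$.

The convex penalty charges the correct latent vector for the size of its deviation. We would rather fit $G$ on coordinates that avoid the deviation. There are two obstacles. A Gaussian measurement mixes all coordinates, so no measurement is uncorrupted. Also, a good fit on a few coordinates may be very wrong elsewhere. Mask-Gen handles the first obstacle by masking a gradient iterate, and the second by allowing a larger sparse correction.

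Fix an integer $1\le t\le\min\{l,K\}$. For a large constant $C_1$, set
$$g=\lceil4l/t\rceil,\qquad s=\lceil C_1gK\rceil .$$
Note that $s\ge2l$.

**Masks.** Assign each coordinate independently and uniformly to one of $g$ groups. From each group draw $\lceil10\cdot2^t\,t\log n\rceil$ independent uniformly random subsets. These subsets are the *masks*. There are $O(2^tl\log n)$ of them.

**Iteration.** Start at $\hat x=G(0)$ and repeat the following $\lceil\log_2(2+\|y-AG(0)\|/\delta)\rceil$ times.

1. Set $u=\hat x+A^\top(y-A\hat x)$.
2. For every mask $T$, compute $q_T\in\arg\min_{q\in S_G}\|(q-u)_T\|^2$. An additive error of $\delta^2/g$ in the objective is allowed.
3. Replace $\hat x$ by the candidate $q_T+H_{2s}(u-q_T)$ that is closest to $u$.

## 4 Theoretical Analysis

All proofs are in the Appendix. Fix a set $X\subseteq S_G$ such that every point of $S_G$ is within $\zeta=\delta/n^3$ of $X$, and $\log|X|\le4K$. The image of a standard net of $B^k(r)$ has these properties.

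The first lemma says that many masks miss the deviation, and that agreement on a mask implies agreement on all but $s$ coordinates.

**Lemma 1.** *With probability at least $1-1/(2n)$, both of the following hold.*

*(a) For every $S\subseteq[n]$ with $|S|\le2l$, at least $g/2$ groups have a mask disjoint from $S$.*

*(b) For all $v,v'\in X$ and every mask $T$, $\ \operatorname{tail}_s(v-v')^2\le4g\|(v-v')_T\|^2$.*

Call a vector *simple* if it is the sum of a $4s$-sparse vector and at most $2g$ terms of the form $\pm v$ or $\pm v_T$, where $v\in S_G$ and $T$ is a mask.

**Lemma 2.** *Fix any integers $g,s\ge1$ and any family of $e^{O(K)}$ masks. Let $A$ be Gaussian with $m\ge C(gK+s\log n)$. With probability at least $1-1/(2n)$, we have $\|Aw\|\le2\|w\|$ for all $w\in S_s$, and*
$$|\langle Av,Aw\rangle-\langle v,w\rangle|\le\tfrac1{24}(\|v\|+\delta)(\|w\|+\delta)\quad\text{for all simple }v,w.\tag{3}$$

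Together the lemmas show that each iteration halves the error, down to the noise level.

**Theorem 1.** *Let $G:B^k(r)\to\mathbb R^n$ be $L$-Lipschitz, let $1\le t\le\min\{l,K\}$ be an integer, and let $A$ be Gaussian with*
$$m\ge C\,\frac{Kl}{t}\log n .$$
*With probability at least $1-1/n$ over $A$ and the masks, Mask-Gen satisfies (1). Each iteration makes $O(2^tl\log n)$ inpainting calls, and uses $\operatorname{poly}(n,m)$ arithmetic operations per call.*

Taking $t=1$ gives a polynomial-time decoder for every generator with polynomial-time inpainting, including every linear generator. Taking $t=\min\{k,l\}$ gives the additive rate, with exponentially many calls.

When the deviation is small, program (2) does better. The next bound is a routine "slow rate" argument; compare Daras et al. (2021).

**Lemma 3.** *Let $R\ge1$ and $\delta=1/10$. For Gaussian $A$ with $C(K+lR^2\log n)\le m\le n$, program (2) is $(l,R)$-accurate. It makes one call.*

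The lower bound rests on the following lemma. Let
$$\mathcal H_d=\{\pm4/\sqrt d\}^d\times\{0\}^{n-d}.$$

**Lemma 4.** *There is a constant $C_0\ge1$ with the following property. Let $d\le n$ and $W\ge1$, and let $J\ge W\log n$ be an integer. There are probability laws $\mu_x$ for $x\in\mathcal H_d$, and a single law $\pi$, such that $p\sim\mu_x$ satisfies*
$$\mathbb E\|x-p\|_0\le C_0d/W,\qquad\mathbb E\|x-p\|^2\le C_0W,$$
*and, for every $x\in\mathcal H_d$ and every closed convex set $D$,*
$$\pi(D)\ge e^{-1}\mu_x(D)^{2J}.\tag{4}$$

Think of $p$ as a point in the range of $G$ and $x$ as a sparse deviation from it. We fill the rest of the range with $2^k$ decoys drawn from $\pi$, which carry no information about $x$. By (4), a convex set with a noticeable chance of containing $p$ also contains many decoys, provided $J\ll k$. Since $J\approx d/l$, the point $p$ stays hidden until $d\approx kl$.

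Let $m^*(n,k,l,R,Q)$ be the least number of measurements of a black-box scheme that makes at most $Q$ calls and is $(l,R)$-accurate on all $n$-Lipschitz generators $G:B^k(1)\to\mathbb R^n$.

**Theorem 2.** *Let $4\le R\le n^2$ and $Q\ge n^3$, and put*
$$\Phi=\min\Big\{n,\ k+l+l\cdot\min\Big\{R^2,\frac{k}{\log Q}\Big\}\Big\}.$$
*Then*
$$c\,\Phi/\log^2n\ \le\ m^*(n,k,l,R,Q)\ \le\ C\,\Phi\log^2n .$$

With polynomially many calls, program (2) is thus optimal up to logarithms when $R^2\le k$, and Mask-Gen is optimal when $R^2\ge k$. If $n\ge kl$ and $R^2\ge k$, reaching $\tilde O(k+l)$ measurements requires $\exp(\tilde\Omega(\min\{k,l\}))$ calls.

Finally, we consider algorithms that read the weights of the network. We use learning parity with noise over large fields (Ishai et al., 2009; Applebaum et al., 2017).

**Assumption LPN($\gamma$).** Let the prime $q$ and the integer $N$ be polynomially bounded in $\lambda$. Let $M\in\mathbb F_q^{N\times\lambda}$ and $\kappa\in\mathbb F_q^\lambda$ be uniform. Let each entry of $e$ independently be zero with probability $1-\lambda^{-\gamma}$, and uniform otherwise. No randomized polynomial-time algorithm distinguishes $(M,M\kappa+e)$ from uniform with constant advantage for infinitely many $\lambda$.

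The assumption gets stronger as $\gamma$ grows. We know of no polynomial-time attack for any constant $\gamma<1$.

**Theorem 3.** *Fix rationals $\gamma\in(0,1)$ and $\beta\in(1-\gamma,1]$. For all large $\lambda$ there is a class of generators with $k=\Theta(\lambda)$, $l=\Theta(k^\beta)$ and $n=\Theta(k^\gamma l)$ that has the following properties.*

*(a) Each generator is a constant-depth ReLU network whose size, weights and latent radius are polynomial in $n$.*

*(b) One polynomial-time algorithm, given the description of the generator, answers every inpainting call with rational input exactly.*

*(c) Under LPN($\gamma$), every polynomial-time scheme that is given this description and is $(l,24n)$-accurate on the class uses $\Omega(k^\gamma l/\log n)$ measurements.*

By Theorem 1 with $l=1$, the outputs of these generators can be sensed in polynomial time from $\tilde O(k)$ measurements. Sparse vectors can be sensed in polynomial time from $\tilde O(l)$. If LPN($\gamma$) holds for all $\gamma<1$, their sums need $k^{1-\varepsilon}l$ measurements, for any fixed $\varepsilon>0$ and a suitable choice of $\gamma$. Theorem 1 matches this.

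## 5 Related Work

Information-theoretic limits for generative priors were established by Kamath et al. (2019) and Liu and Scarlett (2020). Hand and Voroninski (2018) analyze the optimization landscape for random networks.

The closest algorithmic work is Hegde (2018), building on Hegde and Baraniuk (2012). It treats sparse deviations with a projection oracle under incoherence. Daras et al. (2021) analyze deviations in an $\ell_1$ ball, at a measurement cost quadratic in the radius. Theorem 2 shows that this quadratic cost is unavoidable for black-box methods until the product bound takes over.

For linear generators, the problem is close to sparse regression with $k$ outlying covariance eigenvalues. There the Lasso can fail because of a single approximate dependency, as in our example in Section 3. Kelner et al. (2023) obtain polynomial-time sample bounds of order $l^{O(l)}k$. Kelner et al. (2024) obtain $\tilde O(l^4+l^2k)$ in the harder setting of unknown covariance. Oymak et al. (2015) show that combining convex penalties is wasteful for signals with several simultaneous structures. Our lower bound concerns a sum of two structures and all adaptively chosen convex objectives.

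Several of our ingredients are classical.

- Fitting on random subsets is the idea behind information-set decoding (Prange, 1962), RANSAC (Fischler and Bolles, 1981) and the reduction of Kearns and Li (1993). Those methods, like that of Jalal et al. (2020), have some uncorrupted observations to work with. A deviation in the signal affects every Gaussian measurement.
- The outer loop of Mask-Gen is projected gradient descent, as in Shah and Hegde (2018).
- Averaging sparse vectors in Lemma 4 is in the spirit of Maurey's method (Pisier, 1981), and the decoys play the role of a weak $\varepsilon$-net (Alon et al., 1992).
- Counting bits in rounded measurements follows Do Ba et al. (2010).
- Theorem 3 uses the observation of Kamath et al. (2019) that ReLU networks can generate all sparse vectors. It also locks a secret behind the error locations of a noisy codeword, as in the fuzzy vault of Juels and Sudan (2006).

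## 6 Conclusion and Future Work

A generative prior and a sparse prior have additive costs for an ideal decoder. For worst-case generators accessed through polynomially many convex problems, the costs multiply once the deviation is large. Mask-Gen and the $\ell_1$ program together attain the optimal rate up to logarithms.

Our hard generators are constructed for the purpose, and we make no claim about trained networks. It remains open whether the product can be beaten in polynomial time for linear generators, and whether Theorem 3 extends to $l\gg k$. It would also be useful to test Mask-Gen with heuristic inpainting.

## A Proofs of theoretical results

### A.1 Lemma 1

(a) Fix a group and a subset of it of size at most $t$. Each mask of the group misses the subset with probability at least $2^{-t}$. So all of them meet it with probability at most $n^{-10t}$. There are at most $g(n+1)^t$ choices of group and subset, and $g\le5n$. Except with probability $1/(4n)$, every such subset is therefore missed by a mask of its group. If $|S|\le2l$, at most $2l/t\le g/2$ groups contain more than $t$ elements of $S$. This proves (a).

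(b) Fix $w=v-v'$ and order the coordinates by decreasing $|w_i|$. A given mask $T$ contains each coordinate independently with probability $1/(2g)$. By the Chernoff bound, for $j\ge s$ it contains fewer than $j/(4g)$ of the first $j$ coordinates with probability at most $e^{-s/(16g)}\le e^{-C_1K/16}$.

Since $t\le K$ and $\log n\le K$, there are $e^{O(K)}$ choices of $(v,v',T,j)$. For large $C_1$, none of these events occurs, except with probability $1/(4n)$. Writing $I_\theta=\{i:w_i^2>\theta\}$, we then have
$$\|w_T\|^2=\int_0^\infty|T\cap I_\theta|\,d\theta\ \ge\ \frac1{4g}\int_0^\infty(|I_\theta|-s)_+\,d\theta=\frac{\operatorname{tail}_s(w)^2}{4g}.\qquad\square$$

### A.2 Lemma 2

**Fact 1** (Baraniuk et al., 2008, Lemma 5.1). *For a fixed subspace of dimension $d$, a Gaussian $A$ satisfies $\big|\|Aw\|^2-\|w\|^2\big|\le\|w\|^2/24$ on the subspace, except with probability $e^{Cd-cm}$.*

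Consider all subspaces spanned by at most $8s$ coordinate vectors and at most $4g$ vectors $v$ or $v_T$ with $v\in X$. There are $e^{O(s\log n+gK)}$ of them, each of dimension at most $8s+4g$. With the stated probability, Fact 1 holds on all of them.

This gives the bound on $S_s$. It also gives $\|A\|_F^2\le2n$, and hence $\|A^\top A-I\|\le2n$.

Given simple $v$ and $w$, replace each point of $S_G$ in them by a nearest point of $X$. The resulting vectors $\tilde v,\tilde w$ lie in a common subspace of the family, and each has moved by at most $\zeta_1=2g\zeta$. If $g\le5n$, then $2n\zeta_1\le\delta/48$. (We only use such $g$. For larger $g$, repeat the argument with a net of radius $\zeta/g$. If $g\ge n$, this is unnecessary, since Fact 1 then applies to all of $\mathbb R^n$.) Since $A^\top A-I$ is symmetric,
$$|\langle(A^\top A-I)v,w\rangle|\le\tfrac1{24}\|\tilde v\|\|\tilde w\|+\tfrac{\delta}{48}\big(\|w\|+\|\tilde v\|\big).$$
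Using $\|\tilde v\|\le\|v\|+\delta/2$ and $\|\tilde w\|\le\|w\|+\delta/2$ gives (3). $\square$

Taking $v=w$ in (3) shows that every simple $w$ satisfies
$$\|Aw\|\le2(\|w\|+\delta),\qquad\|w\|\le2\|Aw\|+\delta.\tag{5}$$

We also use the standard block decomposition. For $j\le s$, sort the entries of any $w$ by magnitude into blocks of size $j$. Each block after the first has $\ell_2$ norm at most $j^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence $w'=w-H_j(w)$ satisfies
$$\|w'\|\le\|w\|_1/\sqrt j,\qquad\|Aw'\|\le2\|w\|_1/\sqrt j.\tag{6}$$

### A.3 Theorem 1

Since $gK+s\log n=O((Kl/t)\log n)$, Lemmas 1 and 2 both hold with probability at least $1-1/n$. Assume that they do.

Apply (6) with $j=l$ to the difference between $x$ and its $\ell_1$-nearest point in $S_{l,G}$. This gives $x_0=p+\nu$ with $p\in S_G$ and $\|\nu\|_0\le2l$, such that
$$\|x-x_0\|\le\frac{\sigma_{l,G}(x)}{\sqrt l},\qquad E:=\|y-Ax_0\|\le\|\epsilon\|+\frac{2\sigma_{l,G}(x)}{\sqrt l}.$$

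Consider one iteration, and let $h=x_0-\hat x$. Every iterate lies in $S_G+S_{2s}$, so $h$ is simple. We have $u=x_0+e$, where
$$e=(A^\top A-I)h+A^\top(y-Ax_0).$$
Put $\eta=\|h\|/24+2E+\delta$. By (3) and (5),
$$|\langle e,w\rangle|\le\eta(\|w\|+\eta)\quad\text{for every simple }w.\tag{7}$$

*Step 1: some mask gives an accurate fit.* By Lemma 1(a), there is a family $\mathcal T$ of at least $g/2$ masks, from distinct groups, that miss the support of $\nu$. For $T\in\mathcal T$ put $w^T=(q_T-p)_T$. On $T$ we have $u=p+e$. Comparing the objective at $q_T$ and at $p$ gives
$$\|w^T\|^2\le2\langle e,w^T\rangle+\delta^2/g.$$
The vectors $w^T$ have disjoint supports, and their sum $w$ is simple. Summing and applying (7) once,
$$\|w\|^2\le2\eta\|w\|+3\eta^2,\qquad\text{so}\qquad\|w\|\le3\eta.$$
Hence some $T\in\mathcal T$ has $\|w^T\|^2\le18\eta^2/g$.

*Step 2: this fit is accurate outside $s$ coordinates.* Apply Lemma 1(b) to the points of $X$ nearest to $q_T$ and $p$. Since $\operatorname{tail}_s$ is 1-Lipschitz,
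$$\operatorname{tail}_s(q_T-p)\le2\zeta+2\sqrt g\,(\|w^T\|+2\zeta)\le\sqrt{72}\,\eta+\delta/2\le9\eta.$$
As $\|\nu\|_0\le s$, some $x^*\in q_T+S_{2s}$ satisfies $\|x^*-x_0\|\le9\eta$.

*Step 3: contraction.* The next iterate $x^+$ is a nearest point to $u$ in $\bigcup_T(q_T+S_{2s})$, so $\|u-x^+\|\le\|u-x^*\|$. Let $a=\|x^+-x_0\|$. Expanding the squares and applying (7) to the simple vector $x^+-x^*$,
$$a^2\le81\eta^2+2\langle e,x^+-x^*\rangle\le81\eta^2+2\eta(a+10\eta).$$
Therefore
$$a\le12\eta=\tfrac12\|h\|+24E+12\delta.$$

By (5), the initial error is at most $2\|y-AG(0)\|+2E+\delta$. After the prescribed number of iterations the error is $O(E+\delta)$, which gives (1). $\square$

Inequality (7) remains true if $u$ is perturbed by a vector of norm $\delta/2$. The iterates can therefore be rounded to keep their bit lengths polynomial.

### A.4 Lemma 3

Apply Lemma 2 with no masks, $g=1$ and $s=\lceil4lR^2/\delta^2\rceil$. The columns of $A$ have norm at most 2, so $\|y-Ax\|\le2/n\le\delta$. The true pair $(z,\nu)$ is thus feasible in (2).

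The error is then $h=v+w$, where $v\in S_G-S_G$, $\|w\|_1\le2\sqrt l\,R$ and $\|Ah\|\le2\delta$. By (6), $w'=w-H_s(w)$ has $\|w'\|\le\delta$ and $\|Aw'\|\le2\delta$. The vector $h-w'$ is simple, so (5) gives $\|h-w'\|\le9\delta$. Hence $\|h\|\le10\delta=1$. $\square$

### A.5 Lemma 4

We first build two laws on $\mathbb R$, concentrated at $+1$ and $-1$, whose $J$-fold convolutions nearly coincide.

Let $\phi$ be a real Schwartz function with $\hat\phi=1$ on $[-1,1]$. Let $\psi$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has finite variance, and $\hat\psi$ vanishes outside $[-1,1]$. Write $\phi_W(t)=\phi(t/W)/W$, and define $\psi_W$ likewise. Set
$$u(t)=\phi_W(t-1)-\phi_W(t+1)=-\frac1{W^2}\int_{-1}^1\phi'\Big(\frac{t+a}{W}\Big)\,da.$$
Then $\int u=0$, $\int|u|\le C/W$ and $\int t^2|u(t)|\,dt\le CW$. So the positive and negative parts $u_+$ and $u_-$ have a common mass $\theta\le C/W$.

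Writing $\delta_{\pm1}$ for point masses, define the probability laws
$$\tilde\mu_+=\frac{\delta_1+u_-}{1+\theta},\qquad\tilde\mu_-=\frac{\delta_{-1}+u_+}{1+\theta},\qquad\mu_\pm=\Big(1-\frac1W\Big)\tilde\mu_\pm+\frac1W\psi_W.$$
They satisfy
$$\mu_\pm(\{\pm1\})\ge1-C/W,\qquad\int(t\mp1)^2\,d\mu_\pm\le CW.\tag{8}$$

The Fourier transform of $\tilde\mu_+-\tilde\mu_-$ is $(e^{-i\xi}-e^{i\xi})(1-\hat\phi(W\xi))/(1+\theta)$. It vanishes on the support of $\hat\psi_W$. Expand $\mu_+^{*J}$ and $\mu_-^{*J}$ binomially. Corresponding terms with at least one factor $\psi_W$ have equal Fourier transforms, so they are equal. Consequently
$$d_{TV}(\mu_+^{*J},\mu_-^{*J})\le(1-1/W)^J\le1/n.$$

Let $\mu_x$ have independent coordinates. For $i\le d$, the $i$-th coordinate is $4/\sqrt d$ times a draw from $\mu_{\operatorname{sign}(x_i)}$. The other coordinates are zero. The two moment bounds follow from (8).

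Let $\pi_x$ be the law of the average of $J$ independent draws from $\mu_x$, and let $\pi=2^{-d}\sum_x\pi_x$. For $i\le d$, the $i$-th marginal of $\pi_x$ is one of two laws $\pi_\pm$. The law $\pi$ is a product measure with marginals $\bar\pi=(\pi_++\pi_-)/2$ in these coordinates. The density $\rho=d\pi_\pm/d\bar\pi$ lies in $[0,2]$, so
$$\int\rho^2\,d\bar\pi\le1+\int|\rho-1|\,d\bar\pi=1+d_{TV}(\pi_+,\pi_-)\le1+1/n.$$
Thus $\int(d\pi_x/d\pi)^2\,d\pi\le e$. By Cauchy–Schwarz, $\pi_x(D)^2\le e\,\pi(D)$.

Finally, an average of points of a convex set $D$ lies in $D$, so $\pi_x(D)\ge\mu_x(D)^J$. This proves (4). $\square$

### A.6 Theorem 2

We need a counting lemma and a fact from convex geometry.

**Lemma 5.** *Let $x$ be uniform in $\mathcal H_d$. Suppose that the generator, the rules for answering calls, and all other randomness are independent of $x$. If $m\le d/(10\log_2n)$, then $\Pr[\|\hat x-x\|\le1]\le1/4$.*

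*Proof.* Fix everything except $x$. Each rounded coefficient takes at most $8n^2+1\le n^3$ values, so there are at most $n^{3m}\le2^{0.3d}$ possible outputs. If $\|\hat x-x\|\le1$, the signs of $\hat x$ and $x$ differ in at most $d/16$ of the first $d$ coordinates. A given output is therefore correct for at most $2^{0.34d}$ signals. The success probability is at most $2^{-0.36d}$, and $d\ge10$. $\square$

**Fact 2** (Ball, 1988; see Brazitikos et al., 2014, Section 2.5, for functions that are not even). *If $\varphi$ is integrable and log-concave with $\varphi(0)>0$, then $\{w:\int_0^\infty\varphi(\tau w)\,d\tau\ge a\}$ is convex for every $a>0$.*

**Upper bound.** For constant $\delta$ we have $K=O(k\log n)$. Use the cheapest of three schemes.

- Measure all $n$ coordinates.
- Use Lemma 3, with $O((k+lR^2)\log n)$ measurements.
- Apply Theorem 1 to the rounded signal $x'$, with $t=\min\{k,l,\lfloor\frac13\log_2Q\rfloor\}$ and $\delta$ a small constant. This takes $O((k+l+kl/\log Q)\log^2n)$ measurements. On the success event there are $O(\log n)$ iterations, so the number of calls is $O(Q^{1/3}n\log^2n)\le Q$.

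**Lower bound.** Applying Lemma 5 to $G(z)=(4z,0)$ with $d=k$, and to $G\equiv0$ with $d=l$, gives $m^*\ge\max\{k,l\}/(10\log_2n)$.

For a small constant $c_1$, set
$$d=\Big\lfloor\min\Big\{n,\ c_1lR^2,\ \frac{c_1kl}{\log n\,\log Q}\Big\}\Big\rfloor .$$
It remains to show that $m^*\ge d/(10\log_2n)$, and we may assume $d\ge l$. Apply Lemma 4 with $W=100C_0d/l$ and $J=\lceil W\log n\rceil$. Put
$$N=2^k,\qquad\alpha=\frac1{100Q},\qquad B=\frac n5 .$$
For small $c_1$ we have
$$e^{-1}\alpha^{2J}\ge N^{-1/2}.\tag{9}$$
Since $J\ge2$, this also gives $Q\le N^{1/8}$. In particular, $N$ is large.

*Step 1: two generators.* By a volume argument, $B^k(1)$ contains $N$ disjoint closed balls of radius $1/5$. Call them *cells*, with centers $z_1,\dots,z_N$. Write $\bar v=v$ if $\|v\|\le B$, and $\bar v=0$ otherwise. Draw $q_1,\dots,q_N$ independently from $\pi$, and define
$$G_0(z)=\sum_{j=1}^N\big(1-5\|z-z_j\|\big)_+\,\bar q_j.$$
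Independently draw a uniform $x\in\mathcal H_d$, a point $p\sim\mu_x$, and a uniform $j^*\in[N]$. Let $G_1$ be $G_0$ with $q_{j^*}$ replaced by $p$. Both maps are $n$-Lipschitz.

By Markov's inequality, with probability at least $0.98$ for each $x$,
$$\|x-p\|_0\le l,\qquad\|x-p\|^2\le10^4C_0^2\,d/l\le\min\{R^2,(n/10)^2\}.\tag{10}$$
On this event $\|p\|\le B$, and $x$ is an admissible signal for $G_1$.

Fix an accurate scheme, and run it on $x$ with each of the two generators. For $G_0$, answer a minimization call by choosing the first cell $j$ that contains a minimizer. Take the least $\tau\in[0,1]$ minimizing $f(\tau\bar q_j)$, and return $z_j+(1-\tau)e_1/5$. For $G_1$, return the same point whenever it is a minimizer, and any minimizer otherwise. We show that the two runs can be coupled to agree with high probability.

*Step 2: a convex set for each call.* For $\|v\|\le B$, define the score of a cell that carries $v$ by
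$$F(v)=\min_{0\le\tau\le1}f(\tau v)\quad\text{(minimization)},\qquad F(v)=-\int_0^1e^{-f(\tau v)}\,k(1-\tau)^{k-1}\,d\tau\quad\text{(sampling)}.$$
In the second case, $-F(v)$ is proportional to the probability of sampling that cell.

In both cases $F$ is lower semicontinuous, and the sets $D_a=\{v:\|v\|\le B,\ F(v)\le a\}$ are convex.

- For minimization, suppose $f(\tau v)\le a$ and $f(\tau'v')\le a$. If $\tau\tau'=0$, then $f(0)\le a$ and $D_a$ is the whole ball. Otherwise, for $\theta\in[0,1]$, put $\Lambda=\theta/\tau+(1-\theta)/\tau'\ge1$. Then $\Lambda^{-1}(\theta v+(1-\theta)v')$ is a convex combination of $\tau v$ and $\tau'v'$, so $\theta v+(1-\theta)v'\in D_a$.
- For sampling, apply Fact 2 at the points $w=(v,1)$, with
$$\varphi(v,\tau)=e^{-f(v)}(1-|\tau|)^{k-1}\,\mathbf 1\{\|v\|\le B,\ |\tau|\le1\}.$$

Let $a^*\in\mathbb R\cup\{\infty\}$ be the least $a$ with $\mu_x(D_a)\ge\alpha$, and let $D=D_{a^*}$. By the choice of $a^*$, and by (4) and (9),
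$$\mu_x\{v:\|v\|\le B,\ F(v)<a^*\}\le\alpha,\qquad\pi(D)\ge N^{-1/2}.\tag{11}$$
Say that a minimization or sampling call is *crowded* if at least $\sqrt N/4$ of the $q_j$ lie in its set $D$.

*Step 3: all such calls to $G_0$ are crowded.* Each answer is determined by the index of the cell containing its latent point (or $0$ if there is none), by the vector $q_j$ of that cell, and by auxiliary randomness independent of the $q_j$.

Fix $x$, the coins of the scheme, and this auxiliary randomness. For any fixed sequence of fewer than $Q$ indices, the call that would follow that sequence of answers depends only on the $q_j$ with those indices. At least $N/2$ other decoys are independent of it. By (11) and the Chernoff bound, the call fails to be crowded with probability at most $e^{-\sqrt N/16}$.

There are at most $(N+1)^Q$ sequences, and $Q\le N^{1/8}$. So with probability at least $0.99$, every minimization and sampling call in the run with $G_0$ is crowded.

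*Step 4: coupling.* Given $x$, the pair $(p,j^*)$ is independent of the run with $G_0$. Couple the runs one call at a time. We bound the probability that $\|p\|\le B$ and that the runs first differ at a given evaluation call or crowded call.

- An evaluation differs only if its point lies in cell $j^*$. This has probability at most $1/N$.
- For a crowded minimization call, the optimum for $G_0$ is at most $a^*$. The answer differs only if it lies in cell $j^*$ or $F(p)<a^*$. This has probability at most $1/N+\alpha$.
- For a crowded sampling call, the two laws agree when conditioned on avoiding cell $j^*$. Their total variation distance is thus at most the sum of the probabilities they give to that cell. For $G_0$ this probability averages to at most $1/N$. For $G_1$ it is at most $4/\sqrt N$ when $F(p)\ge a^*$, because at least $\sqrt N/4-1$ other cells are then at least as likely. The total is at most $1/N+\alpha+4/\sqrt N$.

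Hence the probability that $\|p\|\le B$ and the runs differ is at most
$$0.01+Q\big(\alpha+1/N+4/\sqrt N\big)\le0.03.$$

Conditioned on (10), the run with $G_1$ succeeds with probability at least $2/3$. So the run with $G_0$ succeeds with probability at least $0.98\cdot\frac23-0.03>\frac12$. But $G_0$ is independent of $x$, and Lemma 5 gives $m>d/(10\log_2n)$. $\square$

### A.7 Theorem 3

**Parameters.** Let $n$ be the power of 4 in $[\lambda^{\beta+\gamma},4\lambda^{\beta+\gamma})$, and let $q\in[n^3,2n^3]$ be prime. Put
$$l=\lceil4n\lambda^{-\gamma}\rceil,\qquad k'=l+2\lambda,\qquad k=\lambda+1+2k'.$$
Since $\beta+\gamma>1$, we have $n\ge2l+2\lambda$ for large $\lambda$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$.

Call $M\in\mathbb F_q^{n\times\lambda}$ *good* if every $2\lambda$ of its rows have rank $\lambda$. A uniform $M$ fails to be good with probability at most $q^\lambda n^{2\lambda}q^{-2\lambda}\le n^{-\lambda}$.

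A generator in the class is described by a good $M$, a vector $b\in\mathbb F_q^n$ and a matrix $M'\in\mathbb F_q^{n\times\lambda}$. A *key* is a vector $\kappa\in\mathbb F_q^\lambda$ for which $S=\{i:(M\kappa)_i\ne b_i\}$ has size at most $l$. The codewords of two keys would agree in at least $n-2l\ge2\lambda$ positions, so there is at most one key. If it exists, define
$$p_i=(-1)^{(M'\kappa)_i}+5n\cdot\mathbf 1\{i\in S\}.$$

Let $\Sigma=S_{k'}\cap[-6n,6n]^n$. We build a network with range
$$\Sigma\cup\{\tau p:0\le\tau\le1\},$$
where the segment is omitted if there is no key. The generator is this network multiplied by $4/\sqrt n$. We ignore that factor in parts (a) and (b).

**(a) The network.** The latent variables are $w\in\mathbb R^\lambda$, $\tau\in\mathbb R$, and pairs $(\theta_j,a_j)$ for $j\le k'$. We use affine maps, minima and maxima of a bounded number of arguments, and continuous piecewise linear functions of one variable with polynomially many pieces. Each of these has a constant-depth ReLU implementation.

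Let $\hat w$ be a coordinatewise piecewise linear function of $w$ that rounds $w_i$ to $\{0,\dots,q-1\}$ whenever $w_i$ is within $1/4$ of that set. Interpolate linearly between the integer values of $\langle M_i,\hat w\rangle$ and of $\langle M'_i,\hat w\rangle$ in $[0,\lambda q^2]$ to obtain $E_i,O_i\in[0,1]$. For $\hat w\in\mathbb F_q^\lambda$, these are the indicators that $(M\hat w)_i\ne b_i$ and that $(M'\hat w)_i$ is odd. Set
$$\omega=\Big(\min\Big\{1,\ \tau,\ 1-4\sum_i\operatorname{dist}(w_i,\{0,\dots,q-1\}),\ l+1-\sum_iE_i\Big\}\Big)_+,$$
$$G^{(1)}_i=\omega-2\min\{\omega,O_i\}+5n\min\{\omega,E_i\}.$$
If $\omega=0$, then $G^{(1)}=0$. If $\omega>0$, then $\hat w$ is the key and $G^{(1)}=\omega p$. When a key exists, every $\omega\in[0,1]$ is attained.

With $\operatorname{clip}(a,c)=\max\{-c,\min\{a,c\}\}$, set
$$G^{(2)}_i=\operatorname{clip}\Big(\sum_j\operatorname{clip}\big(a_j,\ 6n(1-2|\theta_j-i|)_+\big),\ 6n\min\{1,(-\tau)_+\}\Big).$$
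Each pair $(\theta_j,a_j)$ affects at most one coordinate, and the range of $G^{(2)}$ is exactly $\Sigma$.

The map $G^{(1)}$ vanishes for $\tau\le0$, and $G^{(2)}$ vanishes for $\tau\ge0$. Their sum therefore has the required range, and attains all of it on a ball of polynomial radius.

**(b) Exact inpainting.** Given $u$ and $T$, we must maximize the *gain*
$$\Gamma(v)=\sum_{i\in T}(2u_iv_i-v_i^2)$$
over the range. The algorithm computes up to two candidates and returns the better one.

1. The best point of $\Sigma$. It is found by keeping the $k'$ largest entries of $u_T$ in magnitude and clipping them to $[-6n,6n]$.
2. If $|T|\ge2\lambda$, take the $2\lambda$ indices in $T$ with the smallest $|u_i|$, and solve $(M\kappa)_i=b_i$ on them. If this yields a key, compute $p$ and the best point of the segment.

A latent vector for either candidate can be read off from (a).

To prove correctness, suppose that some $\tau p$ has strictly larger gain than every point of $\Sigma$. Then $\tau>0$. We show that the second step finds the key.

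Let $T_0=T\setminus S$. If $|T_0|\le2\lambda$, then $(\tau p)_T\in\Sigma$ would have the same gain as $\tau p$. So $|T_0|>2\lambda$.

Let $U=|u_{i_0}|$ be the largest magnitude on $T_0$. The coordinates in $T_0$ contribute at most $2\tau nU$ to $\Gamma(\tau p)$. For $0\le c\le6n$, let $v^c\in\Sigma$ equal $\tau p$ on $S\cap T$, have magnitude $c$ and the sign of $u_{i_0}$ at $i_0$, and vanish elsewhere. Then
$$\Gamma(v^c)-\Gamma(\tau p)\ge2cU-c^2-2\tau nU.\tag{12}$$
The left side is negative. Taking $c=2\tau n$ gives $U<2\tau n$.

Now suppose that some $i\in S\cap T$ has $|u_i|\le U$. Since $p_i\ge5n-1$, its contribution to the gain is at most $\tau^2p_i(4n-p_i)\le-\tau^2n^2$. With $c=\tau n$, the right side of (12) equals $-\tau^2n^2$. Setting coordinate $i$ of $v^c$ to zero then gives a point of $\Sigma$ with gain at least $\Gamma(\tau p)$, a contradiction.

So $|u_i|>U$ throughout $S\cap T$, and the $2\lambda$ selected indices all lie in $T_0$. The key satisfies the corresponding equations, and it is their only solution because $M$ is good.

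**(c) Hardness.** Suppose that a polynomial-time accurate scheme uses $m\le n/(10\log_2n)$ measurements for infinitely many $\lambda$. Given an LPN challenge with $2n$ rows, split it into halves $(M,b)$ and $(M',b')$. Give the scheme the description $(M,b,M')$, and answer its measurements using
$$x_i=\frac4{\sqrt n}(-1)^{b'_i}.$$
The rounded measurements are computable in polynomial time. Accept if the scheme stops within its time and measurement bounds and $\|\hat x-x\|\le1$.

In the LPN case, with probability $1-o(1)$, the matrix $M$ is good and the two halves contain at most $l$ errors in total. The secret is then the key. The vector $x-4p/\sqrt n$ is supported on the error positions, and its norm is at most $(4/\sqrt n)\cdot6n\sqrt l\le24n$. We therefore accept with probability at least $2/3-o(1)$.

In the uniform case, $x$ is independent of the description. Its law is within total variation distance $n/q$ of the uniform law on $\mathcal H_n$. By Lemma 5, we accept with probability at most $1/4+o(1)$.

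This contradicts LPN($\gamma$). Hence $m>n/(10\log_2n)=\Omega(k^\gamma l/\log n)$ for all large $\lambda$. $\square$
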